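# Exact Error Rates and Bandwidth Selection for Regularized Particle Filters with Noise–Free Expanding Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long–run error of the regularized particle filter of LeGland, Musso and Oudjane for a class of noise–free chaotic signals. The signal is a stationary orbit of a smooth expanding map of the $m$–dimensional torus, which may drive any number of contracting coordinates. The likelihoods have uniformly bounded logarithmic derivatives, and the observations are not independent. Take $N$ particles and a symmetric, Lipschitz, compactly supported kernel with bandwidth $h$. Up to powers of $\log N$, the supremum over time of the mean weak error is $h^2$ plus the error of one importance sampling step towards the posterior distribution of the initial expanding coordinates, seen at resolution $h$. This holds whenever $N h^{m_*}\ge\log^9N$, where $m_*\le m$ is also bounded in terms of the expansion rate and the likelihood alone. No bandwidth attains the Monte Carlo rate. If the map is conformal and $m\le4$, which includes expanding circle maps, the best bandwidth is $N^{-1/(m+4-D_2)}$ and the best error is $N^{-2/(m+4-D_2)+o(1)}$. Here $0<D_2<m$ is an averaged correlation dimension of the same posterior distribution.

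## 1. Introduction

The signal in this paper is random only through its initial condition. It takes values in $\mathbf T^m\times\mathbf R^s$, where $\mathbf T^m=\mathbf R^m/\mathbf Z^m$, $m\ge1$ and $s\ge0$, and it obeys

$$X_n=(X_n',X_n'')=F(X_{n-1})\ ,\qquad F(x,y)=(T(x),S(x,y))\ .\tag{1}$$

**Assumption A.** The maps $T$ and $S$ are $C^\infty$. There are constants $1<\lambda\le\Lambda$ and $\vartheta<1$ such that $\lambda|v|\le|DT(x)v|\le\Lambda|v|$ and $\|D_yS\|\le\vartheta$.

Examples are smooth circle maps with $|T'|>1$, and the Smale–Williams solenoid. We work on a product $\mathsf X$ of $\mathbf T^m$ and a closed ball centered at $0$, so large that $F(w)+u\in\mathsf X$ whenever $w\in\mathsf X$ and $|u|\le1$.

The map $T$ has a unique absolutely continuous invariant distribution. It is mixing, and its density $\rho$ is smooth and positive [1, 2]. A two–sided stationary orbit of $T$ determines a unique bounded second component in (1). We take this stationary mixing process as the signal, and write $\mu_0$ for the law of $X_0$.

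**Assumption B.** Given the signal, the observations $z_1,z_2,\dots$ are independent, and $z_n$ has a positive density $g(\cdot\mid X_n)$ w.r.t. a $\sigma$–finite measure $dz$. The first two derivatives of $w\mapsto\log g(z\mid w)$ are bounded on $\mathsf X$, uniformly in $z$. Unconditionally, the observations are not independent.

The derivative bound holds for a smooth sensor with additive Student or logistic noise. It fails for Gaussian noise. Both assumptions are in force throughout. We set

$$\Psi_n=g(z_n\mid\cdot)\ ,\qquad \delta=\sup_{z,w,w'}\frac{g(z\mid w)}{g(z\mid w')}\in(1,\infty)\ ,\qquad m_*=\min\Big(m,\frac{\log\delta}{\log\lambda}\Big)\ .$$

The filter $\mu_n$ is the law of $X_n$ given $z_1,\dots,z_n$. With the notation $\Psi\cdot\mu=\Psi\mu/\langle\mu,\Psi\rangle$, it evolves by

$$\mu_{n-1}\xrightarrow{\text{prediction}}\mu_{n|n-1}=F_*\,\mu_{n-1}\xrightarrow{\text{correction}}\mu_n=\Psi_n\cdot\mu_{n|n-1}\ .$$

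In a noise–free model, the particles of the bootstrap filter of Gordon, Salmond and Smith [3] eventually coincide. LeGland, Musso and Oudjane [4] gave this as a reason to smooth them with a kernel of bandwidth $h$. They proved a weak error bound of order $N^{-1/2}+h^2$, with a constant that is exponential in time. From their total variation bound they derived a bandwidth rule, which here reads $h\sim N^{-1/(m+s+4)}$. Their weak bound is smallest at $h=0$, so it does not show what regularization gains, or how much of it is needed.

The time–uniform results of Del Moral and Guionnet [5], LeGland and Oudjane [6], van Handel [7], Whiteley [8], and Douc, Moulines and Olsson [9] use minorization or Harris recurrence conditions that (1) does not satisfy. A recent perturbation theory for Feynman–Kac models is given by Del Moral and Gerber [10]. For expanding and hyperbolic maps, stability of the exact filter was proved by Bröcker and Del Magno [11] and by Oljača, Kuna and Bröcker [12]. We know of no published work that identifies the long–run rate of a regularized particle method for such signals.

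We show that this rate is governed by the random measure

$$\sigma(dx)=\mathbf P[X_0'\in dx\mid z_1,z_2,\dots]\ .$$

Section 4 defines a quantity $M(h,N)$, the size of the error of importance sampling towards the histogram of $\sigma$ at scale $h$. Up to logarithmic factors, the worst error of the filter is $h^2+M(h,N)$. This holds for every $N$ over horizons of a few multiples of $\log(1/h)$ (Theorem 5.2). It holds over the infinite horizon if $Nh^{m_*}\ge\log^9N$ (Theorem 6.3). Section 7 shows that the rate $N^{-1/2}$ is out of reach. For conformal $T$, it also expresses the error exponent through the $L^q$–dimensions of $\sigma$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the model and the kernel. In particular they may depend on the dimension.

## 2. Regularized particle method

Let $K$ be a Lipschitz probability density on $\mathbf R^{m+s}$, supported in the unit ball, with $K(-u)=K(u)$. For $0<h\le1/8$, let $K_h(u)=h^{-m-s}K(u/h)$, and let $\bar K_h$ be its $x$–marginal. Write $\mathcal S^N(\mu)$ for the empirical distribution of $N$ independent draws from $\mu$.

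We study the scheme of [4, Section 5], without modification. It starts from $\mu_0^N=\mu_0$, and proceeds by

$$\mu^N_{n-1}\xrightarrow[\text{regularization}]{\text{sampled prediction}}\nu_n^N=K_h*\mathcal S^N(F_*\,\mu^N_{n-1})\xrightarrow{\text{correction}}\mu_n^N=\Psi_n\cdot\nu_n^N\ .$$

The value $h=0$, allowed only where stated, gives the bootstrap filter.

Let $\mathcal F$ consist of the measurable functions on $\mathsf X$ that are $C^2$ in $y$, with $|\phi|,|D_y\phi|,|D_y^2\phi|\le1$. Let $\mathbf E_{\rm MC}$ be the expectation over the simulation, with the observations fixed. Our criterion is

$$\varepsilon_n=\mathbf E\Big[\sup_{\phi\in\mathcal F}\mathbf E_{\rm MC}|\langle\mu_n^N-\mu_n,\phi\rangle|\Big]\ .$$

For $s=0$, this is the weak error of [4], averaged over the observations.

Sampling errors will be measured by the following norm, defined for real $N\ge1$:

$$\begin{aligned}J_N(f;\mu)&=\inf_{f=f_1+f_2}\big\{\langle\mu,|f_1|\rangle+N^{-1/2}\langle\mu,f_2^2\rangle^{1/2}\big\}\\&=\sup\big\{\langle\mu,|f|\psi\rangle:\ 0\le\psi\le1,\ \langle\mu,\psi^2\rangle\le1/N\big\}\ .\end{aligned}\tag{2}$$

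The equality is the duality between $L^1+L^2$ and $L^\infty\cap L^2$. We write $J_N(f)$ when $\mu$ is the Lebesgue measure on $\mathbf T^m$. The next lemma is a special case, with explicit constants, of an inequality of Johnson and Schechtman [13].

**Lemma 2.1** *For every bounded measurable $f$,*

$$\tfrac15\,J_N(f-\langle\mu,f\rangle;\mu)\le\mathbf E_{\rm MC}|\langle\mathcal S^N(\mu)-\mu,f\rangle|\le2\,J_N(f;\mu)\ .$$

**Proof:** For the upper bound, use the first moment for $f_1$ and the variance for $f_2$.

For the lower bound, assume $\langle\mu,f\rangle=0$. Let $\xi_i$ be the sample, let $e_i$ be independent random signs, and take $\psi$ as in (2). By symmetrization,

$$2\,\mathbf E\Big|\sum_if(\xi_i)\Big|\ge\mathbf E\Big[\sum_ie_i|f(\xi_i)|\,\sin\sum_je_j\psi(\xi_j)\Big]=N\langle\mu,|f|\sin\psi\rangle\,\langle\mu,\cos\psi\rangle^{N-1}.$$

Now $\sin\psi\ge\frac45\psi$, and the last factor is at least $(1-\frac1{2N})^{N-1}\ge\frac12$. ■

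A *perturbed path* is a sequence $w_k=(x_k,y_k)=F(w_{k-1})+u_k$, where the $u_k$ are independent with density $K_h$. Its *weight* between times $p$ and $n$ is $\prod_{k=p+1}^n\Psi_k(w_k)$. For fixed observations, let $R_{p,n}\phi(w)$ be the mean of the weight times $\phi(w_n)$, given $w_p=w$. Put

$$\beta_{p,n}=R_{p,n}1\ ,\qquad\Phi_{p,n}\,\mu=\frac{\mu R_{p,n}}{\langle\mu,\beta_{p,n}\rangle}\ .$$

A superscript $0$ indicates that $h=0$, so that $\mu_n=\Phi^0_{p,n}\mu_p$. Sampling may be done before applying $F$. Hence $\mu^N_{k+1}=\Phi_{k,k+1}\eta_k$, where $\eta_k=\mathcal S^N(\mu_k^N)$.

We use the standard unnormalized martingale, see Del Moral [14]. Condition on $\mu_p^N=\mu$, and for $p\le k\le n$ let

$$Z_k=\prod_{j=p+1}^k\langle\nu_j^N,\Psi_j\rangle\ ,\qquad\Gamma_{k,n}(\phi)=Z_k\,\langle\mu_k^N,R_{k,n}\phi\rangle\ .$$

For $k<n$ we have

$$\Gamma_{k+1,n}(\phi)=Z_k\,\langle\eta_k,R_{k,n}\phi\rangle\ .\tag{3}$$

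Thus $\Gamma_{k,n}(\phi)$ is a martingale in $k$ under $\mathbf E_{\rm MC}$, and $\mathbf E_{\rm MC}[Z_k\mu_k^N]=\mu R_{p,k}$. Fix a decomposition of $R_{k,n}\phi$ in (2), apply Lemma 2.1 conditionally, and use the Cauchy–Schwarz inequality on the $f_2$ term. This gives

$$\mathbf E_{\rm MC}|\Gamma_{k+1,n}(\phi)-\Gamma_{k,n}(\phi)|\le2\,\langle\mu,\beta_{p,k}\rangle\,J_N(R_{k,n}\phi;\Phi_{p,k}\mu)\ .\tag{4}$$

## 3. Stability and bias of the regularized flow

The estimates of this section hold for every observation sequence. Let $\mathcal L$ be the uniform distribution on $\mathbf T^m\times\{0\}$, and introduce the probability density

$$H_{p,n}(x)=\beta_{p,n}(x,0)/\langle\mathcal L,\beta_{p,n}\rangle\ .$$

We call a distribution *flat* if its $x$–marginal has a density $\asymp1$. We rely on two standard properties of the dynamics.

*Contraction.* Two paths with the same perturbations, started at time $p$ from $(x,y)$ and $(x,y')$, have the same $x$–components, and $|y_k-y_k'|\le\vartheta^{k-p}|y-y'|$. Their weights agree up to a factor $e^{C|y-y'|}$. So if $f\ge0$ depends on $x$ only and $n>p$, then

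$$R_{p,n}f(x,y)\asymp R_{p,n}f(x,0)\asymp(\max\Psi_{p+1})\,\big[\bar K_h*R_{p+1,n}f(\cdot,0)\big](Tx)\ .\tag{5}$$

In particular $\langle\mu,\beta_{p,n}\rangle\asymp\langle\mathcal L,\beta_{p,n}\rangle$ for flat $\mu$. If $\Phi_{p,k}\mu$ is flat and $|\phi|\le2$, then (4) becomes

$$\mathbf E_{\rm MC}|\Gamma_{k+1,n}(\phi)-\Gamma_{k,n}(\phi)|\lesssim\langle\mu,\beta_{p,n}\rangle\,J_N(H_{k,n})\ .\tag{6}$$

*Distortion.* The map $T$ lifts to a diffeomorphism of $\mathbf R^m$ with a $\lambda^{-1}$–Lipschitz inverse. It satisfies $T(x+i)=T(x)+Ai$ for $i\in\mathbf Z^m$, where $A$ is an integer matrix.

Fix the perturbations. The preimages of the cubes $i+[0,1)^m$ under $x_p\mapsto x_n$ project to a partition of $\mathbf T^m$. We call its elements the *cells of order $n-p$*. Each has diameter at most $\sqrt m\,\lambda^{p-n}$ and is mapped bijectively onto $\mathbf T^m$. If two lifted paths satisfy $|x_n-x_n'|\lesssim1$, then $\sum_k|w_k-w_k'|\lesssim1$. Their weights are then comparable, and so are their Jacobians $|\det\partial x_n/\partial x_p|$.

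**Lemma 3.1** *There is an integer $b\lesssim\log(1/h)$ with the following properties.*

*(i) If $\mu$ is flat, so is $\Phi_{p,n}\mu$, uniformly in $n\ge p$. This also holds for $h=0$.*

*(ii) If $n-p\ge b$, then $\Phi_{p,n}\mu$ is flat, uniformly over all $\mu$.*

*(iii) We have $\max\beta_{p,n}\lesssim h^{-\log\delta/\log\lambda}\min\beta_{p,n}$.*

*(iv) If $n>p$ and $f\ge0$ depends on $x$ only, then $\sup R_{p,n}f\lesssim h^{-m}\langle\mathcal L,R_{p,n}f\rangle$.*

**Proof:** Suppose the $x$–density of $\mu$ takes comparable values at points within distance $\sqrt m\,\lambda^{p-n}$. For fixed perturbations, each cell then contributes to the $x$–marginal of $\mu R_{p,n}$ a density comparable to a constant. Summing over cells and averaging over perturbations shows that $\Phi_{p,n}\mu$ is flat. This proves (i).

Next let $k=\lceil\log(C/h)/\log\lambda\rceil$ and $q=p+1+k$. Ignore the weights for a moment, and fix $w_p$ and $u_{p+2},\dots,u_q$. At any point, the density of $x_q$ is comparable to a Riemann sum

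$$\sum_\omega|\omega|\,\bar K_h(x_\omega-Tx_p)\ ,\qquad x_\omega\in\omega\ ,$$

over the cells $\omega$ of order $k$. Since $K$ is Lipschitz with compact support, this sum lies in $[\frac12,2]$ if $C$ is large. Over at most $k+1$ steps, the weights vary by a factor at most $\delta^{k+1}$. With (5), this proves (iii).

It also shows that the $x$–density of $\Phi_{p,q}\mu$ is at least $c\,\delta^{-k}$. That density is within a factor $\delta$ of a convolution of $\bar K_h$ with a probability distribution, and such a convolution is $Ch^{-m-1}$–Lipschitz. So it takes comparable values at points within distance $c\,h^{m+1}\delta^{-k}$. The first paragraph, applied from time $q$, now gives (ii).

Finally, (iv) follows from (5), because $\bar K_h\lesssim h^{-m}$ and $T$ maps the Lebesgue measure to a measure with density $\asymp1$. ■

**Lemma 3.2** *For every $a>0$ there is $C_a$ such that, if $N\ge2$, $h\ge N^{-a}$ and $n-p\ge C_a\log^2N$, then*

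$$|\langle\Phi_{p,n}\mu-\Phi_{p,n}\mu',\phi\rangle|\lesssim1/N$$

*for all $\mu,\mu'$ and all $\phi\in\mathcal F$.*

**Proof:** Put $\phi_q=R_{q,n}\phi/\beta_{q,n}$. By contraction, $\phi_q$ is $C$–Lipschitz in $y$. Since $\langle\Phi_{p,n}\mu,\phi\rangle$ is an average of $\phi_p$, it suffices to bound the oscillation of $\phi_p$.

Tilt the law of the path started from $w_p=w$ by its weight up to time $n$. For $q=p+b+k\le n$, the tilted mean of $\phi_q(w_q)$ is $\phi_p(w)$. Consider

$$\zeta=(x_{p+b},u_{p+b+1},\dots,u_q)\ .$$

By Lemma 3.1(ii) and contraction, the tilted law of $\zeta$ is comparable to the one obtained by starting from $\mathcal L$ at time $p+b$. It therefore dominates $c$ times a distribution that does not depend on $w$.

Resetting $y_{p+b}$ to $0$ turns $\phi_q(w_q)$ into a function of $\zeta$, and changes it by at most $C\vartheta^k$. Hence

$$\operatorname{osc}\phi_p\le(1-c)\operatorname{osc}\phi_q+C\vartheta^k\ .$$

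Take $k=\lceil C\log N\rceil$, and iterate $\lceil C\log N\rceil$ times. ■

The next lemma is a shadowing argument. We write $B^r$ for the $r$–neighbourhood of $B\subset\mathbf T^m$.

**Lemma 3.3** *(i) For every $\phi\in\mathcal F$,*

$$|\langle\Phi_{p,n}\mu_p-\mu_n,\phi\rangle|\lesssim(n-p)^2h^2\ .$$

*(ii) If $(n-p)h\lesssim1$, then $\langle\mathcal L,\beta_{p,n}\rangle\asymp\langle\mathcal L,\beta^0_{p,n}\rangle$, and for every Borel set $B$,*

$$\int_BH_{p,n}\lesssim\int_{B^{Ch}}H^0_{p,n}\ ,\qquad\int_BH^0_{p,n}\lesssim\int_{B^{Ch}}H_{p,n}\ .$$

**Proof:** Let $U=(n-p)h$. We may assume $U\lesssim1$, since (i) is trivial for $U>1$.

Start a path at time $-j\le0$ from $(x,0)$, where $x$ has density $\rho$. Set $\Psi_k=1$ for $k\le0$, and $u_k=0$ for $k\le p$. Fix the other perturbations $u_k=(u_k',u_k'')$, and multiply them by $t\in[-1,1]$.

We parametrize the path by its lifted endpoint $\xi=x_n$. This ranges over $\mathbf R^m/A^{n+j}\mathbf Z^m$, whatever the value of $t$. The path is recovered from

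$$x_{k-1}=T^{-1}(x_k-tu_k')\ ,\qquad y_k=S(w_{k-1})+tu_k''\ .$$

The first recursion contracts backwards and the second contracts forwards. Differentiating at fixed $\xi$ and summing geometric series gives

$$|\partial_tx_k|\lesssim h\ ,\qquad\sum_k|\partial_tw_k|\lesssim U\ ,\qquad\sum_k|\partial_t^2w_k|\lesssim U^2\ .$$

The weighted law of the path is $e^{V(t,\xi)}d\xi$, where

$$V=\log\rho(x_{-j})+\sum_{k=-j+1}^n\big[\log\Psi_k(w_k)-\log|\det DT(x_{k-1})|\big]\ .$$

Therefore $|\partial_tV|\lesssim U$ and $|\partial_t^2V|\lesssim U^2$.

Let $G_\phi(t)=\int e^{V(t,\xi)}\phi(w_n)\,d\xi$. As $x_n$ does not move with $t$, only $y$–derivatives of $\phi$ occur in $G_\phi''$, and $|G''_\phi|\lesssim U^2G_1(0)$. By symmetry of $K$, the mean of $G_\phi(1)$ over the perturbations equals that of $\frac12(G_\phi(1)+G_\phi(-1))$. So it differs from $G_\phi(0)$ by at most $CU^2G_1(0)$.

Apply this to $\phi$ and to $1$, and normalize. The path at time $0$ can be coupled with $X_0$ so that the $x$–components agree and the $y$–components differ by $O(\vartheta^j)$. Letting $j\to\infty$ proves (i).

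For (ii), shift time so that $p=0$, and take $j=0$. At $t=0$, the weighted law of $x_0$ has density $\rho\,\beta^0_{0,n}(\cdot,0)$. At $t=1$, after averaging over the perturbations, it has density $\rho\,\beta_{0,n}(\cdot,0)$. In between, $e^V$ changes by a bounded factor and $x_0$ moves by at most $Ch$. ■

## 4. Posterior distribution of the initial state

Let $\sigma_k$ be the law of $X_0'$ given $z_1,\dots,z_k$, and put $f_k=H^0_{0,k}$. By the Bayes rule and contraction, $\sigma_k(dx)\asymp f_k(x)\,dx$. A superscript $(k)$ means that the observations are replaced by $z_{k+1},z_{k+2},\dots$ From now on, cells are those of the unperturbed map.

Let $I_k$ be the mutual information between $X_0$ and $(z_1,\dots,z_k)$.

**Lemma 4.1** *(i) We have $f_{k+l}(x)\asymp f_k(x)\,f_l^{(k)}(T^kx)$.*

*(ii) Almost surely, $\sigma(\omega)\asymp\sigma_k(\omega)$ for every $k$ and every cell $\omega$ of order $k$.*

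*(iii) The law of $(z_{k+1},z_{k+2},\dots)$ given $z_1,\dots,z_k$ is comparable to its unconditional law.*

*(iv) The limit $I=\lim I_k/k$ exists and is positive. Moreover $\mathbf E\log f_k(X_0')=kI+O(1)$, and $k^{-1}\log f_k(X_0')\to I$ almost surely.*

**Proof:** By Lemma 3.1(i),

$$\langle\mathcal L,\beta^0_{0,k+l}\rangle\asymp\langle\mathcal L,\beta^0_{0,k}\rangle\,\langle\mathcal L,\beta^0_{k,k+l}\rangle\ .$$

Together with contraction, this gives (i). Integrating (i) over $\omega$ and using distortion gives $\sigma_{k+l}(\omega)\asymp\sigma_k(\omega)$. Then (ii) follows by martingale convergence.

For $l$ future observations, the two densities in (iii) are $\langle\mu_k,\beta^0_{k,k+l}\rangle$ and $\langle\mu_0,\beta^0_{k,k+l}\rangle$. They are comparable, uniformly in $l$, because $\mu_k$ and $\mu_0$ are flat.

By (i), the sequence $\log f_k(X_0')$ is additive up to a bounded error. Its mean is $I_k+O(1)$. Hence $I_k=kI+O(1)$, and Kingman's theorem gives the almost sure limit.

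It remains to show that $I_k$ is unbounded. The observations are not independent, so for some set $B$ the variable $G_n=\mathbf P[z_n\in B\mid X_n]$ is not constant. Under the joint law of the signal and the observations, the time averages of $G_n1_B(z_n)$ converge to $\mathbf EG_1^2$. Under the product of the two marginal laws, which is ergodic by mixing, they converge to $(\mathbf EG_1)^2$. These laws are thus mutually singular, and $I_k\to\infty$. ■

For $0<h\le1$, let $\mathcal D_h$ be the partition of $\mathbf T^m$ into dyadic cubes with side in $(h/2,h]$. For a measure or a density $\pi$, let $[\pi]_h$ be its histogram density on $\mathcal D_h$. We define

$$M(h,N)=\mathbf E\,J_N([\sigma]_h)\ .$$

By Lemma 2.1, this is comparable to $N^{-1/2}$ plus the mean error made in estimating $\int[\sigma]_h=1$ from $N$ uniform points. Chatterjee and Diaconis [15] study the sample size needed to make such an error small.

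**Lemma 4.2** *We have $N^{-1/2}\le M(h,N)\lesssim(Nh^{m_*})^{-1/2}$. If $Nh^m\ge1$, then*

$$M(h,N)\asymp N^{-1/2}\,\mathbf E\|[\sigma]_h\|_2\gtrsim N^{-1/2}\,h^{-I/(2\log\Lambda)}\ .$$

**Proof:** The first inequality comes from $\psi=N^{-1/2}$ in (2).

Clearly $[\sigma]_h\lesssim h^{-m}$. Lemma 4.1(ii) with $\lambda^{-k}\asymp h$, and the bound $f_k\le\delta^k$, improve this to $[\sigma]_h\lesssim h^{-m_*}$. Hence $\|[\sigma]_h\|_2^2\lesssim h^{-m_*}$, which gives the second inequality.

If $Nh^m\ge1$ and $f=[\sigma]_h$, then $\psi=2^{-m/2}f/(\sqrt N\|f\|_2)$ is admissible in (2). So $J_N(f)\asymp N^{-1/2}\|f\|_2$.

Finally take $k=\lfloor\log(1/h)/\log\Lambda\rfloor$. By distortion, $[\sigma_k]_h\asymp f_k$. Since $\sigma_k$ is a conditional expectation of $\sigma$, Jensen's inequality gives

$$\mathbf E\|[\sigma]_h\|_2\ge\mathbf E\|[\sigma_k]_h\|_2\asymp\mathbf E\big[\mathbf E[f_k(X_0')\mid z_1,\dots,z_k]^{1/2}\big]\gtrsim e^{kI/2}\ .\qquad■$$

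**Lemma 4.3** *Let $n>p$ and $(n-p)h\lesssim1$. Then $\mathbf E\,J_N(H_{p,n})\lesssim M(h,N)$. If $\max(h,\lambda^{p-n})\le r\le1$, then $\mathbf E\,J_N(H_{p,n})\gtrsim M(r,N)$. The latter bound also holds for $h=0$.*

**Proof:** The norm $J_N$ is monotone and translation invariant, and it decreases when a density is replaced by a histogram. Suppose that $\pi(B)\lesssim\pi'(B^{Cr})$ for all $B$. Then $[\pi]_r$ is at most a constant times a sum of boundedly many translates of $[\pi']_r$, so that

$$J_N([\pi]_r)\lesssim J_N([\pi']_r)\ .\tag{7}$$

By (5), $H_{p,n}\asymp(\bar K_h*H_{p+1,n})\circ T$. The convolution is dominated in the same way by translates of $[H_{p+1,n}]_h$, and composition with $T$ is bounded for $J_N$. Using (7) and Lemma 3.3(ii), we get

$$J_N(H_{p,n})\lesssim J_N([H^0_{p+1,n}]_h)\ .$$

By stationarity, the mean of the right side is comparable to $\mathbf EJ_N([\sigma_{n-p-1}]_h)$. By Jensen's inequality, this is at most $M(h,N)$.

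For the lower bound we may take $p=0$. Lemmas 4.1(ii) and 3.3(ii) give $\sigma(B)\lesssim\int_{B^{Cr}}H_{0,n}$, and (7) applies. ■

## 5. Error estimates (finite horizon)

A filter that is accurate during an interval must predict well the joint law of the observations in that interval. Its prediction is a mixture over the $N$ points sampled at the start. This reduces a lower bound to a question about random mixtures, as in the theory of channel resolvability of Han and Verdú [16].

**Lemma 5.1** *Let $0\le h\le r\le1/8$, with $r>0$. If $\mu_p^N$ is flat with probability at least $\frac12$, then*

$$\max_{p<k\le p+C\log(1/r)}\varepsilon_k\gtrsim h^2+\frac{M(r,N)}{\log(1/r)}\ .$$

**Proof:** Undoing the correction step gives

$$\langle\nu_k^N-\mu_{k|k-1},\phi\rangle=\frac{\langle\mu_k^N-\mu_k,\ \Psi_k^{-1}(\phi-\langle\mu_{k|k-1},\phi\rangle)\rangle}{\langle\mu_k^N,\Psi_k^{-1}\rangle}\ .$$

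So for every fixed smooth $\phi$, Assumption B implies

$$\mathbf E|\langle\nu_k^N-\mu_{k|k-1},\phi\rangle|\lesssim\varepsilon_k\ .\tag{8}$$

*The bias.* We have $\mathbf E_{\rm MC}\langle\nu_k^N,\phi\rangle=\mathbf E_{\rm MC}\langle\mu^N_{k-1},(K_h*\phi)\circ F\rangle$. Hence (8) yields

$$\mathbf E|\langle\mu_{k|k-1},K_h*\phi-\phi\rangle|\lesssim\varepsilon_k+\varepsilon_{k-1}\ .$$

If $s\ge1$, take $\phi=|y|^2$. The left side then equals $ch^2$.

If $s=0$, the predictors cannot all be almost surely uniform, for the observations would then be independent. So there are $k_0$ and a nonconstant sine or cosine $\phi$ with $\mathbf E|\langle\mu_{k_0|k_0-1},\phi\rangle|>0$. By stationarity and Jensen's inequality, $\mathbf E|\langle\mu_{k|k-1},\phi\rangle|$ is nondecreasing in $k$. Also $\phi-K_h*\phi=a_h\phi$, with $a_h\gtrsim h^2$.

In both cases $\varepsilon_k+\varepsilon_{k-1}\gtrsim h^2$ for all $k\ge C$.

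*One sampling step.* Let $\Omega_p$ be the event that $\mu_p^N$ is flat. For $\phi=\cos2\pi x^1$ we have $\langle\nu^N_{p+1},\phi\rangle=a_h'\langle\eta_p,\phi\circ F\rangle$, with $a_h'\ge\frac12$. On $\Omega_p$, Lemma 2.1 and the choice $\psi=N^{-1/2}$ show that this variable has conditional mean absolute deviation $\gtrsim N^{-1/2}$. By (8),

$$\varepsilon_{p+1}\gtrsim N^{-1/2}\ .\tag{9}$$

*The main term.* Let $n=p+\lceil\log(1/r)/\log\lambda\rceil$, so that $(n-p)h\lesssim1$. Put

$$c_k=\langle\nu_k^N,\Psi_k\rangle\ ,\qquad\bar c_k=\langle\mu_{k|k-1},\Psi_k\rangle\ ,\qquad\bar Z=\prod_{k=p+1}^n\bar c_k\ ,\qquad W=Z_n/\bar Z\ .$$

As a function of $z_k$, the factor $c_k$ is a probability density, and $\bar c_k$ is the true conditional density. Hence $\mathbf EW=1$. Moreover $1-c_k/\bar c_k=c_k\langle\mu_k^N-\mu_k,\Psi_k^{-1}\rangle$. Therefore

$$\mathbf E|W-1|=2\,\mathbf E(1-W)^+\le2\sum_{k=p+1}^n\mathbf E(1-c_k/\bar c_k)^+\lesssim\sum_{k=p+1}^n\varepsilon_k\ .$$

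Fix all the observations. By (3), the conditional means of $W$ just before and just after drawing $\eta_p$ are $\langle\mu_p^N,\beta_{p,n}\rangle/\bar Z$ and $\langle\eta_p,\beta_{p,n}\rangle/\bar Z$. It follows that

$$\mathbf E\big[\,|\langle\eta_p-\mu_p^N,\beta_{p,n}\rangle|/\bar Z\,\big]\le2\,\mathbf E|W-1|\ .$$

By Lemmas 3.1(i) and 3.3(ii), $\bar Z=\langle\mu_p,\beta^0_{p,n}\rangle\asymp\langle\mathcal L,\beta_{p,n}\rangle$. Apply Lemma 2.1 on $\Omega_p$, noting that the constant $1$ has norm $N^{-1/2}$. We obtain

$$\mathbf E[1_{\Omega_p}J_N(H_{p,n})]\lesssim\sum_{k=p+1}^n\varepsilon_k+N^{-1/2}\ .$$

The event $\Omega_p$ is determined at time $p$, while $H_{p,n}$ depends on later observations only. By Lemmas 4.1(iii) and 4.3, the left side is $\gtrsim M(r,N)$. The term $N^{-1/2}$ is absorbed by (9). ■

**Theorem 5.2** *Under Assumptions A and B, for all $N,n\ge1$ and $0<h\le1/8$,*

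$$\varepsilon_n\lesssim n^2h^2+n\,M(h,N)\ .$$

*If $0\le h\le r\le1/8$, $r>0$ and $n\ge C\log(1/r)$, then*

$$\max_{k\le n}\varepsilon_k\gtrsim h^2+\frac{M(r,N)}{\log(1/r)}\ .$$

**Proof:** The lower bound is Lemma 5.1 with $p=0$.

For the upper bound we may assume $nh\le1$. With $p=0$ and $\phi\in\mathcal F$,

$$|\langle\mu_n^N-\Phi_{0,n}\mu_0,\phi\rangle|\le\frac{|\Gamma_{n,n}(\phi)-\Gamma_{0,n}(\phi)|+|\Gamma_{n,n}(1)-\Gamma_{0,n}(1)|}{\langle\mu_0,\beta_{0,n}\rangle}\ .$$

Every $\Phi_{0,k}\mu_0$ is flat. So by (6), the $\mathbf E_{\rm MC}$–mean of the right side is $\lesssim\sum_{k<n}J_N(H_{k,n})$. Lemmas 4.3 and 3.3(i) finish the proof. ■

## 6. Error estimates (infinite horizon)

The particle system may occasionally reach a bad configuration, and a compactly supported kernel does not spread the particles again in one step. We show that such failures are much rarer than recoveries from them.

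In this section $N$ is large and

$$Nh^{m_*}\ge\log^9N\ .\tag{10}$$

Let $\ell=\lceil C\log^2N\rceil$, with $C$ so large that $\ell\ge2b$ and Lemma 3.2 applies whenever $n-p\ge\ell/2$.

By Lemma 3.1(ii), there is $C_0$ with the following property. If $\mu$ equals $\mu_0$, or has the form $\Phi_{p-\ell,p}\mu'$, then the ratios $\langle\mu,\beta_{p,n}\rangle/\langle\mathcal L,\beta_{p,n}\rangle$ lie in $[1/C_0,C_0]$ for all $n\ge p$.

We call $\mu$ *good at $p$* if these ratios lie in $[1/(4C_0),4C_0]$ for $p\le n\le p+\ell$. This property involves the observations up to time $p+\ell$. For $n\ge p+\ell$, Lemma 3.1(ii) gives

$$\beta_{p,n}\asymp\beta_{p,p+\ell}\,\langle\mathcal L,\beta_{p+\ell,n}\rangle\ .$$

So for a good $\mu$ the ratios are $\asymp1$ for all $n\ge p$.

Given $\mu_p^N=\mu$, put $W_{k,n}=\Gamma_{k,n}(1)/\Gamma_{p,n}(1)$. Then

$$\langle\mu_k^N,\beta_{k,n}\rangle=\frac{W_{k,n}}{W_{k,k}}\,\langle\Phi_{p,k}\mu,\beta_{k,n}\rangle\ .\tag{11}$$

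In particular, $\mu^N_{p+\ell}$ is good at $p+\ell$ as soon as

$$\tfrac12\le W_{p+\ell,n}\le2\qquad\text{for }p+\ell\le n\le p+2\ell\ .\tag{12}$$

**Lemma 6.1** *Fix the observations and $\mu_p^N=\mu$. Assume that $\mu$ is good at $p$, or that $m_*<m$. Outside an event of probability $\tau=\exp(-\log^4N)$, we have $\frac12\le W_{k,n}\le2$ for all $p\le k\le n\le p+2\ell$. If $Nh^m\ge\log^9N$, we may also require that $\mu^N_{p+\ell}$ be flat.*

**Proof:** We claim that

$$\langle\Phi_{p,k}\mu,\beta_{k,n}\rangle\gtrsim h^{m_*}\max\beta_{k,n}\ .\tag{13}$$

If $m_*<m$, this follows from Lemma 3.1(iii). Otherwise $\mu$ is good, and the left side equals

$$\frac{\langle\mu,\beta_{p,n}\rangle}{\langle\mu,\beta_{p,k}\rangle}\asymp\frac{\langle\mathcal L,\beta_{p,n}\rangle}{\langle\mathcal L,\beta_{p,k}\rangle}\asymp\langle\mathcal L,\beta_{k,n}\rangle\ ,$$

so Lemma 3.1(iv) applies.

Suppose that all the ratios $W_{j+1,n}/W_{j,n}$ with $j<k$ are within $1/(4\ell)$ of $1$. Then $W_{k,n}\in[\frac12,2]$ for all $n$ under consideration. By (11) and (13), $\langle\mu_k^N,\beta_{k,n}\rangle\gtrsim h^{m_*}\max\beta_{k,n}$. By (3),

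$$W_{k+1,n}/W_{k,n}=\langle\eta_k,\beta_{k,n}\rangle/\langle\mu_k^N,\beta_{k,n}\rangle\ .$$

The multiplicative Chernoff bound shows that this ratio is within $1/(4\ell)$ of $1$, except with conditional probability at most

$$2\exp(-cNh^{m_*}/\ell^2)\le2\exp(-c\log^5N)\ .$$

A union bound over $(k,n)$ proves the first statement.

For the second, include in the induction the martingales $\Gamma_{k,p+\ell}(1_Q)$. Here $Q$ ranges over a partition of $\mathbf T^m$ into cubes whose side is a small multiple of $h^{m+1}$. There are polynomially many in $N$.

The analogue of (13) holds for $R_{k,p+\ell}1_Q$, $k<p+\ell$, with $h^m$ in place of $h^{m_*}$. For $k\ge p+b$, it follows from Lemma 3.1(ii) and (iv). For $k<p+b$, it follows from (13), because then $R_{k,p+\ell}1_Q\asymp|Q|\,\beta_{k,p+\ell}$.

So $\mu^N_{p+\ell}$ gives each $Q$ a mass $\asymp|Q|$. Its $x$–density is within a factor $\delta$ of a $Ch^{-m-1}$–Lipschitz function, and is therefore $\asymp1$. ■

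Recovery is driven by the observations. With a probability much larger than $\tau$, they behave for a while as if the current approximation were the true filter.

**Lemma 6.2** *Assume $m_*=m$. Given the observations and the simulation up to time $p$, the probability that $\mu^N_{p+\ell}$ is good at $p+\ell$ is at least $\frac12\delta^{-2\ell}$.*

**Proof:** Let $\mu=\mu_p^N$. Under an auxiliary law $\widetilde{\mathbf P}$, let $(z_{p+1},\dots,z_{p+2\ell})$ have density $\langle\mu,\beta_{p,p+2\ell}\rangle$, and run the algorithm as usual. The true conditional density of these observations is at least $\delta^{-2\ell}$ times this one. So it suffices to prove that (12) has $\widetilde{\mathbf P}$–probability at least $\frac12$.

Let $\mu'$ be any distribution, and let $k<n$. The integral of $\max\Psi_{k+1}$ over $z_{k+1}$ is at most $\delta$, and $\beta_{k+1,n}(w)$ is a probability density in the later observations. Hence (5) and Minkowski's inequality give

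$$\int\langle\mu',\beta_{k,n}^2\rangle^{1/2}\,dz_{k+1}\cdots dz_n\lesssim\int_{\mathbf T^m}\langle\mu',\bar K_h(x-T(\cdot))^2\rangle^{1/2}dx\le\|\bar K_h\|_2\lesssim h^{-m/2}\ .$$

Now bound each increment of $\Gamma_{k,n}(1)$ by its conditional standard deviation, and apply this estimate with $\mu'=\mu_k^N$. For $p+\ell\le n\le p+2\ell$ we get

$$\widetilde{\mathbf E}|W_{p+\ell,n}-1|\lesssim\frac1{\sqrt{Nh^m}}\sum_{k=p}^{p+\ell-1}\int\mathbf E_{\rm MC}[Z_k]\,dz_{p+1}\cdots dz_k=\frac{\ell}{\sqrt{Nh^m}}\ .$$

By Markov's inequality, (12) fails with $\widetilde{\mathbf P}$–probability $\lesssim\ell^2/\sqrt{Nh^m}$. This tends to zero by (10). ■

**Theorem 6.3** *Under Assumptions A and B, if $N$ is large enough and $Nh^{m_*}\ge\log^9N$, then*

$$h^2+\frac{M(h,N)}{\log N}\ \lesssim\ \sup_{n\ge0}\varepsilon_n\ \lesssim\ h^2\log^4N+M(h,N)\log^2N\ .$$

*If $Nh^m\ge\log^9N$, the lower bound holds for the maximum over any $2\ell$ consecutive positive times.*

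**Proof:** Let $q_i$ be the probability that $\mu^N_{i\ell}$ is not good at $i\ell$. Then $q_0=0$ and $q_1\le\tau$. If $m_*<m$, Lemma 6.1 gives $q_i\le\tau$ for all $i$.

Suppose $m_*=m$. Whether $\mu^N_{i\ell}$ is good is known at time $(i+1)\ell$. If it is not, apply Lemma 6.2 from that time. By Lemma 6.1, each of the two possible passages from good to not good has probability at most $\tau$. Thus

$$q_{i+2}\le(1-\tfrac12\delta^{-2\ell})\,q_i+2\tau\ .$$

In both cases $q_i\le4\delta^{2\ell}\tau\le1/N$ for all $i$.

The first lower bound is contained in Theorem 5.2. If $Nh^m\ge\log^9N$, Lemma 6.1 shows that every $\mu^N_{i\ell}$ is flat with probability at least $\frac12$. Lemma 5.1 then gives the second.

For the upper bound we may assume $\ell h\le1$ and, by Theorem 5.2, $n>2\ell$. Choose a multiple $p$ of $\ell$ with $\ell\le n-p\le2\ell$. Fix the observations, a function $\phi\in\mathcal F$, and a good value $\mu$ of $\mu_p^N$. By Lemmas 3.2 and 3.3(i),

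$$|\langle\Phi_{p,n}\mu-\mu_n,\phi\rangle|\lesssim1/N+\ell^2h^2\ .$$

Put $\bar\phi=\phi-\langle\Phi_{p,n}\mu,\phi\rangle$, so that $\Gamma_{p,n}(\bar\phi)=0$. Outside the exceptional event of Lemma 6.1,

$$|\langle\mu_n^N,\bar\phi\rangle|\le2\,|\Gamma_{n,n}(\bar\phi)|/\langle\mu,\beta_{p,n}\rangle\ .$$

The increments with $k\ge p+b$ are bounded by (6). For $k<p+b$, Lemma 3.2 gives $|R_{k,n}\bar\phi|\lesssim\beta_{k,n}/N$, so (4) bounds the increment by $C\langle\mu,\beta_{p,n}\rangle/N$. Averaging over $\mu_p^N$, we find

$$\sup_{\phi\in\mathcal F}\mathbf E_{\rm MC}|\langle\mu_n^N-\mu_n,\phi\rangle|\lesssim\ell^2h^2+\sum_{k=p}^{n-1}J_N(H_{k,n})+\frac\ell N+\mathbf P_{\rm MC}[\mu_p^N\text{ is not good}]\ .$$

Take expectations, and use Lemma 4.3 and $M(h,N)\ge N^{-1/2}$. ■

**Remark 6.4** Without (10), we do not know whether the unmodified scheme recovers fast enough, and our upper bound is that of Theorem 5.2. Restarts remove this difficulty when $h\ge N^{-a}$ for a fixed $a$. Run two copies, each restarted from $\mu_0$ every $2\ell$ steps with an offset of $\ell$, and report the older one. The proof of Theorem 5.2, together with Lemmas 3.2 and 3.3(i), then gives the upper bound of Theorem 6.3, with constants depending on $a$.

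## 7. Bandwidth selection

The best error that $N$ particles can sustain is

$$\varepsilon^*(N)=\inf_{0\le h\le1/8}\ \sup_{n\ge0}\varepsilon_n\ .$$

**Corollary 7.1** *Under Assumptions A and B, there is $c>0$ such that, for large $N$,*

$$N^{-1/2+c}\le\varepsilon^*(N)\lesssim N^{-2/(m_*+4)}\log^4N\ .$$

**Proof:** For the upper bound, take $h=N^{-1/(m_*+4)}$ in Theorem 6.3 and Lemma 4.2.

For the lower bound, let $r=N^{-1/(m+4)}$ and use Theorem 5.2. If $h\ge r$, the worst error is $\gtrsim r^2$. If $h\le r$, Lemma 4.2 shows that it is $\gtrsim N^{-1/2}r^{-I/(2\log\Lambda)}/\log N$. ■

Since $m_*\le\log\delta/\log\lambda$, the exponent in the upper bound does not deteriorate with $m$ or $s$ when $\delta$ and $\lambda$ are fixed.

To obtain exact exponents, assume now that $T$ is *conformal*: each $DT(x)$ is an orthogonal matrix times a scalar $|DT(x)|$. This is automatic for $m=1$. For $m\ge2$ it is restrictive, and $x\mapsto2x$ is an example.

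Let $\chi=\int\log|DT|\,\rho\,dx$ be the Lyapunov exponent. For $1<q\le2$, define the averaged $L^q$–dimension $D_q$ of $\sigma$, and its codimension $\kappa_q$, by

$$\mathbf E\Big(\sum_{Q\in\mathcal D_h}\sigma(Q)^q\Big)^{1/q}=h^{(1-1/q)D_q+o(1)}\ ,\qquad\kappa_q=m-D_q\ .$$

Equivalently, $\mathbf E\|[\sigma]_h\|_q=h^{-(1-1/q)\kappa_q+o(1)}$. We prove existence by a multiplicativity argument in the spirit of Peres and Solomyak [17].

**Lemma 7.2** *Let $T$ be conformal. Then the $D_q$ exist, $0<D_2<m$, and $\inf_q\kappa_q=I/\chi$. For every $\alpha\ge0$, as $h\to0$,*

$$M(h,h^{-\alpha})=h^{e(\alpha)+o(1)}\ ,\qquad e(\alpha)=\sup_{1<q\le2}\Big(1-\frac1q\Big)(\alpha-\kappa_q)\ .$$

**Proof:** *Scaling.* By conformality and distortion, the lifted map $T^{-k}$ multiplies lengths by $\asymp|DT^k(x)|^{-1}$ on a ball of fixed radius around $T^kx$.

Let $x\in Q\in\mathcal D_h$, and suppose $|DT^k(x)|\asymp1/h$. Then $Q$ contains a cell of order $k+O(1)$, and is covered by $O(1)$ cells of order $k-O(1)$. All these cells have volume $\asymp h^m$, and $f_k\asymp f_k(x)$ on them. Since $f_{k+1}\asymp f_k$, Lemma 4.1(ii) gives

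$$[\sigma]_h(x)\asymp[\sigma_k]_h(x)\asymp f_k(x)\ .\tag{14}$$

For each $Q$ choose such an integer $k(Q)\lesssim\log(2/h)$, large enough for $Q$ to contain a cell of that order. Then $T^{k(Q)}$ maps the uniform distribution on $Q$ to a density $\asymp1$. By (14) and Lemma 4.1(i),

$$[\sigma]_{hh'}(x)\asymp[\sigma_k]_h(x)\ [\sigma^{(k)}]_{h'}(T^kx)\ ,\qquad x\in Q,\quad k=k(Q)\ .\tag{15}$$

*Existence of $e$.* Let $U_k$ be the union of the cubes with $k(Q)=k$. By the triangle inequality, some deterministic $k$ satisfies

$$\mathbf E\,J_N([\sigma_k]_h1_{U_k})\gtrsim M(h,N)/\log(2/h)\ .$$

Let $\psi$ be a maximizer in (2) for this function, constant on cubes and zero outside $U_k$. Let $\psi'$ be a maximizer for $J_{N'}([\sigma^{(k)}]_{h'})$. A fixed multiple of $\psi\,(\psi'\circ T^k)$ is admissible for $J_{NN'}$. So (15) gives

$$J_{NN'}([\sigma]_{hh'})\gtrsim J_N([\sigma_k]_h1_{U_k})\ J_{N'}([\sigma^{(k)}]_{h'})\ .$$

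Taking expectations with Lemma 4.1(iii),

$$M(hh',NN')\ge\frac{c}{\log(2/h)}\,M(h,N)\,M(h',N')\ .\tag{16}$$

Put $e_h(\alpha)=\log M(h,h^{-\alpha})/\log h$. Iterating (16) at a fixed scale $r$ gives

$$\limsup_{h\to0}e_h(\alpha)\le e_r(\alpha)+\frac{\log(c^{-1}\log(2/r))}{\log(1/r)}\ .$$

Taking the lower limit as $r\to0$ shows that $e=\lim e_h$ exists. By (2), each $e_h$ vanishes at $0$, is nondecreasing, and is $\frac12$–Lipschitz. The convergence is therefore locally uniform. By (16) with $h'=h$, the limit is convex.

*Identification of $e$.* Let $\theta=1-1/q$ and $f=[\sigma]_h$. We claim that

$$\sup_{N\ge1}N^\theta J_N(f)\le\|f\|_q\le\sum_{N=1,2,4,\dots,\#\mathcal D_h}N^\theta J_N(f)\ .$$

The first inequality is Hölder's, since $\|\psi\|_{1/\theta}\le N^{-\theta}$ in (2). For the second, rank the cubes by decreasing value of $f$. Taking for $\psi$ the indicator of the first $\#\mathcal D_h/N$ cubes shows that $f\le NJ_N(f)$ from that rank on. The cubes with rank in $[\#\mathcal D_h/N,\,2\#\mathcal D_h/N)$ have total volume at most $1/N$. Summing the $L^q$ norms of these pieces proves the claim.

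After taking expectations, we conclude that $\kappa_q$ exists and that

$$\theta\kappa_q=\sup_{\alpha\ge0}(\theta\alpha-e(\alpha))\ .$$

The convex function $e$ has slopes in $[0,\frac12]$, and $0\le\kappa_q\le m$. Legendre inversion gives the stated formula.

*The limit $q\to1$.* Let $\xi_h=\log[\sigma]_h(X_0')/\log(1/h)$. By (14), Lemma 4.1(iv) and the ergodic theorem, $\xi_h\to I/\chi$ almost surely and boundedly. Also

$$\|[\sigma]_h\|_q^q=\mathbf E\big[[\sigma]_h(X_0')^{q-1}\mid z_1,z_2,\dots\big]\ ,$$

so Jensen's inequality gives $\kappa_q\ge I/\chi$. In particular $D_2<m$.

Conversely, let $P_q(h)=\mathbf E\|[\sigma]_h\|_q^q$. By (14), (15) and Lemma 4.1(iii), $P_q(hh')\le CP_q(h)P_q(h')$, with $C$ independent of $q$. Hence

$$(q-1)\,\kappa_q\log(1/r)\le\log(CP_q(r))\qquad\text{for every }r<1\ .$$

Take $q-1=t/\log(1/r)$, so that $P_q(r)=\mathbf Ee^{t\xi_r}$. Letting $r\to0$ and then $t\to\infty$ gives $\inf_q\kappa_q\le I/\chi$.

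Finally, by (14), each dyadic child of a cube carries at least a fixed fraction of its mass. So each carries at most a fraction $1-c$. Thus $\max_Q\sigma(Q)\lesssim h^{c}$, and $D_2>0$. ■

**Theorem 7.3** *Under Assumptions A and B, let $T$ be conformal.*

*(i) Let $h=N^{-1/\alpha}$ with $\alpha>0$ fixed. If $n/\log N\to\infty$ and $n=N^{o(1)}$, then*

$$\max_{k\le n}\varepsilon_k=h^{\min(2,\,e(\alpha))+o(1)}\ .$$

*The exponent is positive if and only if $\alpha>I/\chi$. If $\alpha>m_*$, the same formula holds for $\sup_{k\ge0}\varepsilon_k$.*

*(ii) Let*

$$\alpha_*=\inf_{1<q\le2}\Big(\kappa_q+\frac{2q}{q-1}\Big)\ .$$

*Then $\varepsilon^*(N)\ge N^{-2/\alpha_*+o(1)}$. If $\alpha_*>m_*$, which is the case whenever $m_*\le4$, then*

$$\varepsilon^*(N)=N^{-2/\alpha_*+o(1)}\ ,$$

*and $\alpha_*$ is the only $\alpha$ for which $h=N^{-1/\alpha}$ attains this rate.*

*(iii) If $m\le4$, then $\alpha_*=m+4-D_2$.*

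**Proof:** Part (i) follows from Theorems 5.2 and 6.3 and Lemma 7.2.

By the formula for $e$, we have $e(\alpha)>2$ exactly when $\alpha>\alpha_*$. Hence $e(\alpha_*)=2$. Let $r=N^{-1/\alpha_*}$. By Theorem 5.2, the worst error is $\gtrsim r^2$ if $h\ge r$, and it is $\gtrsim M(r,N)/\log N=r^{2+o(1)}$ if $h\le r$. This is the lower bound in (ii).

When $\alpha_*>m_*$, part (i) shows that $h=r$ attains it. This covers $m_*\le4$, because $\alpha_*\ge4+I/\chi>4$.

For $\alpha>\alpha_*$, the bias alone gives a worse rate. For $\alpha<\alpha_*$ we have $e(\alpha)/\alpha<2/\alpha_*$, since $e$ is convex and vanishes on $[0,I/\chi]$. This proves uniqueness.

Finally, Lemma 4.2 gives $e(\alpha)=(\alpha-\kappa_2)/2$ for $\alpha\ge m$. If $m\le4$, it follows that $\alpha_*=4+\kappa_2$. ■

**Remark 7.4** For a circle map, the best bandwidth is $N^{-1/(5-D_2)}$. It lies strictly between the value $N^{-1/4}$, which balances the weak bound of [4], and the value $N^{-1/5}$, which balances its total variation bound. Part (i) also says how much regularization is necessary. On the horizons considered there, a bandwidth $N^{-1/\alpha}$ gives polynomial accuracy exactly when it is polynomially larger than $N^{-\chi/I}$.

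**Remark 7.5** The function $e$ has the form of the exact soft covering exponent that Yagli and Cuff [18] obtained for memoryless channels. Here the particles play the role of the random codebook. The block length is the time that the dynamics takes to magnify a distance $h$ to order one.
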